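# A preconditioned method of nearly optimal complexity for symmetric nonlinear eigenvalue problems with a nonincreasing matrix function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem $A(\lambda)u=\lambda B(\lambda)u$ with continuous symmetric positive definite matrix functions of order $N$, assuming that the Rayleigh quotient and the matrix $A(\mu)-\mu B(\mu)$ are nonincreasing in $\mu$. We construct a randomized method that computes all eigenvalues in a segment $[a,b]$ by matrix-vector and preconditioner-vector multiplications. In exact arithmetic it needs, with high probability and up to three logarithmic factors, $(K+1)\delta^{-1/2}$ multiplications. Here $\delta^{-1}$ bounds the condition number of the preconditioned matrix $A(\mu)$, and $K$ is the number of eigenvalues below $2b$ of the linear problem with the matrices $A(b)$, $B(b)$. No smoothness, separation of eigenvalues, or initial approximation is required. For large $K$ and relative accuracy of order $K^{-2}$, the order $K\delta^{-1/2}$ is necessary even for linear problems. Without a preconditioner, all $N$ eigenvalues are found with $N$ multiplications, up to logarithmic factors. Under a Lipschitz condition the method also gives vectors with small residuals.

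**Key Words** nonlinear eigenvalue problem, monotone matrix function, preconditioned iterative method, inertia, symmetric rank-one update, complexity

**AMS(MOS) subject classification** 65F15, 65H17, 65N25, 65Y20

## 1 Introduction

A grid approximation of a vibration problem leads to an equation $Au=\lambda Bu$ with large symmetric positive definite matrices, which are often accessible only through their products with vectors. One usually also has a preconditioner, that is, a routine applying $C^{-1}$, where $\delta C\le A\le C$.

Suppose that the eigenvalues below $b$ are wanted and that $K$ eigenvalues lie below $2b$. Subspace iteration for $A^{-1}B$ with $K$ vectors converges to the wanted eigenvectors with the factor $1/2$. Each inner system takes about $\delta^{-1/2}$ steps of the preconditioned conjugate gradient method. Up to logarithmic factors, the number of multiplications is therefore
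$$K\delta^{-1/2}.\tag{1}$$

Structures with attached loads and media with frequency-dependent coefficients lead instead to problems $A(\lambda)u=\lambda B(\lambda)u$. Solov′ëv [17] introduced preconditioned methods for the smallest eigenvalue of such a problem, assuming that the matrices are continuous and that the Rayleigh quotient is nonincreasing in the parameter. He concluded that, for loaded structures, these methods are about as efficient as their linear counterparts. We ask whether this efficiency extends to all the eigenvalues of interest and to an arbitrary monotone dependence on the parameter.

The difficulty is that the eigenvectors belong to different matrices. They are not orthogonal in any given scalar product, and without smoothness a product computed at one value of the parameter cannot be extrapolated to another.

Block and projection methods were proposed in [16], [18], [19], [20]. The convergence rates in [2], [15], [17], [18], [19] are local or require a suitable initial approximation. Contour integration and rational approximation [3], [11], [14] use analyticity and solutions of shifted systems. Bisection based on inertia [10], [21] needs only monotonicity, but it treats a new matrix at every trial point. For $k$ eigenvalues it costs about $kK\delta^{-1/2}$ multiplications, and for all eigenvalues of a dense problem about $N^4$ operations with the usual factorizations. We know of no earlier bound that avoids this additional factor $k$ without smoothness.

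In the present paper we remove this factor. If the Rayleigh quotient and the matrix $T(\mu)=A(\mu)-\mu B(\mu)$ are both nonincreasing, then a randomized method attains the order (1), up to logarithmic factors, for the nonlinear problem (Theorem 8). Monotonicity of $T$ is an addition to the hypotheses of [17]. It follows from them when only one of the two matrices depends on the parameter, as in the model problem of that paper. All results refer to exact arithmetic.

The method moves along the parameter axis from left to right and maintains an indefinite majorant
$$M=C-y_1y_1^\top-\dots-y_my_m^\top$$
of a slightly shifted matrix $T(\mu)$. By monotonicity, $M$ remains a majorant at all later points. A short Lanczos run either shows that the two matrices have the same inertia or supplies one more vector $y$. The eigenvalues of $C^{-1}M$ only move downward, and at most $K$ of them can leave a fixed positive interval. We prove that each update either carries one of these $K$ eigenvalues across zero or moves them by a fixed total amount on a logarithmic scale. Hence the entire sweep contains only a logarithmic number of updates per eigenvalue.

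Several ingredients are known. Symmetric rank-one updates of a majorant and determinant potentials are used for positive definite matrices in the theory of quasi-Newton methods [6], [13]. The scalar product defined by the difference between a matrix and its preconditioner goes back to Bramble and Pasciak [4]. The Lanczos method with a random start was analyzed in [12]. Amortization over a decreasing sequence of positive semidefinite matrices was used in [1] to track the largest eigenvalue. The new point is the amortized estimate for an indefinite majorant whose inertia changes (Lemma 6 and Theorem 7).

Section 2 states the assumptions, and Section 3 relates the eigenvalues to inertia. Section 4 contains two auxiliary lemmata. The method is defined in Section 5 and investigated in Sections 6 and 7. Section 8 derives a lower bound from a theorem of [5], and Section 9 treats two model problems.

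## 2 Formulation of the problem

Let $H=\mathbb R^N$ have the scalar product $(\cdot,\cdot)$ and the norm $\|\cdot\|$. Inequalities between symmetric matrices are understood in the sense of quadratic forms. By $\nu(G)$ we denote the number of negative eigenvalues of a symmetric matrix $G$.

Let $0<a<b<\infty$. For $\mu\in[a,b]$, let symmetric matrices $A(\mu)$, $B(\mu)$ be given, and put
$$T(\mu)=A(\mu)-\mu B(\mu),\qquad R(\mu,v)=\frac{(A(\mu)v,v)}{(B(\mu)v,v)}.$$
We impose the following conditions on $[a,b]$:

(a) $A(\mu)$ and $B(\mu)$ are positive definite;

(b) $A(\mu)$ and $B(\mu)$ are continuous;

(c) $R(\mu,v)\ge R(\eta,v)$ for $\mu<\eta$, $v\ne0$;

(d) $T(\mu)\ge T(\eta)$ for $\mu<\eta$;

(e) there are a symmetric positive definite matrix $C$ and known numbers $\delta\in(0,1]$, $\Gamma\ge1$, $\varkappa\ge1$ such that
$$\delta C\le A(\mu)\le C,\qquad bB(b)\le\Gamma C,\qquad \|C\|\,\|C^{-1}\|\le\varkappa .$$

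Conditions (a)–(c) are taken from [17]. Both (c) and (d) hold if $A$ is nonincreasing and $B$ is nondecreasing. In particular, (c) implies (d) if $A$ or $B$ is constant. The numbers $\Gamma$ and $\varkappa$ will enter the cost only under logarithms.

The problem is to find all $\lambda\in[a,b]$ for which the equation
$$A(\lambda)u=\lambda B(\lambda)u\tag{2}$$
has a solution $u\ne0$.

By a *multiplication* we mean the computation of $T(\mu)v$ for one number $\mu\in[a,b]$ and one vector $v$, or the computation of $C^{-1}v$. Products with $C$ are not needed. We assume that standard Gaussian vectors can be drawn and that the small tridiagonal eigenvalue problems of the Lanczos method are solved exactly. The constants in $O(\cdot)$ are absolute, except in Section 9.

## 3 Counting of the eigenvalues

Continue $A$ and $B$ to $(0,a)$ and $(b,\infty)$ by their values at $a$ and $b$, respectively. This preserves (a)–(d) and does not change the problem on $[a,b]$. Let $\gamma_1(\mu)\le\dots\le\gamma_N(\mu)$ be the eigenvalues of the linear problem $A(\mu)u=\gamma B(\mu)u$. The first lemma is essentially Theorem 8 of [17].

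**Lemma 1** *The functions $\gamma_j$ are continuous and nonincreasing. Each equation $\mu=\gamma_j(\mu)$ has a unique positive root $\lambda_j$. The numbers $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of the continued problem, repeated according to multiplicity.*

**Proof** Continuity follows from (a) and (b), and monotonicity from (c) and the minimax principle. The function $\gamma_j$ is positive and is constant on each side of $[a,b]$. Hence $\mu-\gamma_j(\mu)$ increases strictly from negative to positive values. Finally, $T(\mu)$ is congruent to the diagonal matrix with the entries $\gamma_j(\mu)-\mu$. □

Fix a parameter $\omega\in(0,1)$, for example $\omega=1/2$, and set
$$K(\mu)=\#\{j:\ \gamma_j(\mu)<\mu/(1-\omega)\},\qquad K=K(b).$$

**Lemma 2** *Let $\mu\in[a,b]$, $0<\varepsilon\le1$, $0<s\le\delta\omega\varepsilon/2$, and $G=T(\mu)-sC$. Then*
$$\#\{j:\lambda_j\le\mu\}\le\nu(G)\le\#\{j:\lambda_j<e^{\varepsilon}\mu\}.\tag{3}$$
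*The matrix $C^{-1}G$ has at most $K(\mu)$ eigenvalues below $\delta\omega/2$. Moreover, $K(\mu)\le\#\{j:\lambda_j<\mu/(1-\omega)\}$.*

**Proof** If $\eta>\mu$ and $\gamma_j(\mu)<\eta$, then $\gamma_j(\eta)<\eta$, and so $\lambda_j<\eta$. This observation gives the last assertion.

If $\lambda_j\le\mu$, then $T(\mu)$ is nonpositive on a subspace of dimension $j$, and $G$ is negative definite there. Conversely, let $G$ be negative definite on a subspace of dimension $j$. Since $sC\le(\varepsilon/2)A(\mu)$, on this subspace we have $R(\mu,v)<\mu/(1-\varepsilon/2)\le e^\varepsilon\mu$. Hence $\gamma_j(\mu)<e^\varepsilon\mu$ and $\lambda_j<e^\varepsilon\mu$. This proves (3).

The eigenvectors with $\gamma_j(\mu)\ge\mu/(1-\omega)$ span a subspace of codimension $K(\mu)$. On it we have $T(\mu)\ge\omega A(\mu)\ge\delta\omega C$, and therefore $G\ge(\delta\omega/2)C$. □

## 4 Auxiliary results

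Let $0<\sigma\le\xi\le1$. We call a pair of symmetric matrices $(M,G)$ *admissible* if $M$ is nonsingular and
$$-\Gamma C\le G\le M-\sigma C,\qquad M\le C.$$
For such a pair put $D=M-G$, so that $\sigma C\le D\le2\Gamma C$. The operator $M^{-1}D$ is self-adjoint in the scalar product $(D\cdot,\cdot)$, and its Rayleigh quotient in this product is
$$\beta(v)=\frac{(M^{-1}Dv,Dv)}{(Dv,v)}.$$

In the proofs of Sections 4, 6, and 7 we replace every symmetric matrix $F$ by $C^{-1/2}FC^{-1/2}$ and thus assume $C=I$. Let $g$ be a standard Gaussian vector. After this change of variables, the starting vector $C^{-1}g$ and the right-hand side $g$ both become a scalar multiple of $Sg$, where $S$ is symmetric and $I\le S\le\sqrt\varkappa\,I$. The scalar factor plays no role.

Denote by $\mathfrak m$ the measure $dx/|x|$ on the real axis.

**Lemma 3** *Let $(M,G)$ be admissible, $yy^\top\le D$, and $\beta=(M^{-1}y,y)\ne1$. Then $M'=M-yy^\top$ is nonsingular and $G\le M'\le M$. We have $\nu(M')=\nu(M)+1$ if $\beta>1$, and $\nu(M')=\nu(M)$ if $\beta<1$.*

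*Let $m_i$ and $m_i'$ be the eigenvalues of $C^{-1}M$ and $C^{-1}M'$ in nondecreasing order. The segments $[m_i',m_i]$ lie in $[-\Gamma,1]$ and have disjoint interiors. If $\beta<1$, then the negative and positive parts $J_-$, $J_+$ of their union $J$ satisfy*
$$\mathfrak m(J_-)-\mathfrak m(J_+)=\ln(1-\beta).\tag{4}$$

**Proof** The matrix inequalities are immediate, and $\det M'=(1-\beta)\det M$. By the interlacing theorem [9],
$$m_1'\le m_1\le m_2'\le m_2\le\dots\le m_N'\le m_N .$$
Hence at most one eigenvalue changes sign, and this happens exactly when $\beta>1$. For $\beta<1$ we get $\ln(1-\beta)=\sum_i\ln|m_i'/m_i|$, which is (4). □

For $0<p_1<1$ put
$$q=\Big\lceil\xi^{-1/2}\ln\frac{16\,\Gamma N\varkappa}{\sigma p_1^3}\Big\rceil .\tag{5}$$
Let $x=C^{-1}g$. Denote by $\beta_-$ and $\beta_+$ the minimum and the maximum of $\beta(v)$ over the nonzero vectors of the Krylov subspace
$$V=\operatorname{span}\{x,\,M^{-1}Dx,\dots,(M^{-1}D)^qx\}.$$

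**Lemma 4** *For an admissible pair, the following holds with probability at least $1-3p_1$. Whenever a segment $[c-r,c+r]$ with $r>0$ contains $\beta_-$ and $\beta_+$, all eigenvalues $z$ of $M^{-1}D$ satisfy*
$$|z-c|\le(1+\xi/4)\,r.\tag{6}$$

**Proof** Let $e_-$, $e_+$ be eigenvectors of $M^{-1}D$ for its smallest and largest eigenvalues $z_-$, $z_+$, normalized by $(De_\pm,e_\pm)=1$. Then $\|De_\pm\|^2\ge\sigma$. Thus $(De_\pm,x)$, where $x=Sg$, is a centered normal variable with variance at least $\sigma$. Its square is less than $\sigma p_1^2$ with probability at most $p_1$.

Further, $(Dx,x)\le2\Gamma\varkappa\|g\|^2$, and $\|g\|^2>N/p_1$ with probability at most $p_1$. Consequently, with probability at least $1-3p_1$,
$$(De_\pm,x)^2\ge w\,(Dx,x),\qquad w=\frac{\sigma p_1^3}{2\Gamma N\varkappa}.$$

Let $\mathcal T_q$ be the Chebyshev polynomial and $f(z)=\mathcal T_q((z-c)/r)$. Since $\deg f=q$, the vector $f(M^{-1}D)x$ does not change if $M^{-1}D$ is replaced by its $D$-orthogonal compression to $V$. The spectrum of the compression lies in $[\beta_-,\beta_+]$, where $|f|\le1$. Hence the $D$-norm of $f(M^{-1}D)x$ is at most that of $x$, and so $w f(z_\pm)^2\le1$.

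For $0\le t\le1$ we have
$$\mathcal T_q(1+t)\ge\tfrac12\big(1+t+\sqrt{2t}\big)^q\ge\tfrac12e^{q\sqrt t}.$$
By (5), this gives $w\,\mathcal T_q(1+\xi/4)^2\ge2$. Therefore (6) holds for $z_\pm$, and hence for all eigenvalues. □

## 5 Preconditioned iterative method

The basic operation compares a matrix with its majorant.

**Method 1. Test of an admissible pair $(M,G)$.**

(1) *Draw a new Gaussian vector $g$. By the Lanczos method in the scalar product $(D\cdot,\cdot)$, compute $\beta_-$, $\beta_+$ and vectors $v_-,v_+\in V$ at which these values are attained.*

(2) *If $\beta_-\ge-1$ and $\beta_+\le1-\xi/2$, accept the pair.*

(3) *Otherwise reject it. Take $v=v_-$ if $\beta_-<-\max\{1,\beta_+\}$, and $v=v_+$ if not. Return $y=Dv/(Dv,v)^{1/2}$, multiplied by $(1-\xi/2)^{1/2}$ in the exceptional case $\beta(v)=1$.*

The Cauchy–Schwarz inequality gives $yy^\top\le D$. The number $(M^{-1}y,y)$ equals $\beta(v)$, or $1-\xi/2$ in the exceptional case. Thus Lemma 3 applies to $y$. We call a test *reliable* if the event of Lemma 4 occurs.

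Now choose an accuracy $\varepsilon\in(0,1]$, a failure probability $p\in(0,1)$, and an integer $K_0\ge\max\{K,1\}$. The choice $K_0=N$ is always allowed, so $K$ need not be known. Define the grid
$$t_r=\min\{ae^{r\varepsilon},b\},\quad r=0,1,\dots,r_*,\qquad r_*=\lceil\varepsilon^{-1}\ln(b/a)\rceil,$$
and the numbers
$$\xi=\frac{\delta\omega}2,\qquad \tau=\frac{\delta\omega\varepsilon}2,\qquad Q=\Big\lceil\frac{32\,\Gamma(r_*+1)^2}{\tau^2}\Big\rceil,\qquad P=(K_0Q)^2,$$
$$n=P(r_*+1),\qquad \sigma=\frac\tau n,\qquad p_1=\frac p{3n^2}.$$

The integers $l=1,\dots,n$ are called *levels*. The levels $rP<l\le(r+1)P$ form the *group* $r$, and for them we put
$$G_l=T(t_r)-l\sigma C.$$
Put also $G_0=T(a)$. By (d), (e), and the inequality $\tau\le\delta$,
$$G_0\le C,\qquad G_l\le G_{l-1}-\sigma C,\qquad G_n\ge-\Gamma C.\tag{7}$$
The number $n$ is large, but only a few levels will be visited.

**Method 2. PSM: Preconditioned Sweep Method.**

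(1) *Set $M=C$, $i=0$, $k=0$.*

(2) *While $i<n$, do:*

(2a) *Test $(M,G_n)$. If the pair is accepted, stop.*

(2b) *Set $i'=i$, $i''=n$. While $i''-i'>1$, test $(M,G_l)$ for $l=\lfloor(i'+i'')/2\rfloor$. Set $i'=l$ on acceptance and $i''=l$ on rejection.*

(2c) *Let $y$ be the vector returned by the test at the level $i''$. If $(M^{-1}y,y)>1$, increase $k$ by one and set $\mu_k=t_r$, where $r$ is the group of $i''$.*

(2d) *Replace $M$ by $M-yy^\top$ and set $i=i''$.*

The output is $\mu_1\le\dots\le\mu_k$. Step (2d) is called an *update at the level* $i''$.

By induction, using (7) and Lemma 3, the matrix $M$ is nonsingular, $G_i\le M\le C$, and $k=\nu(M)$ at the beginning and at the end of every pass. Tests are made only at levels above $i$, so all tested pairs are admissible.

The matrix $M$ is never formed. For each update we store $y$, $z=M^{-1}y$, and $\beta=(z,y)$, and we use the formula
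$$(M-yy^\top)^{-1}=M^{-1}+\frac{zz^\top}{1-\beta}.$$
The product $Cv$ is carried along with every Lanczos vector $v$. This is possible because $Cx=g$, and $v=M^{-1}f$ implies $Cv=f+\sum_j(y_j,v)y_j$, where the sum is over the stored vectors. Thus a test made after $m$ updates takes $O(q)$ multiplications, $O(qN(m+1))$ arithmetic operations, and one tridiagonal eigenvalue problem of order at most $q+1$.

## 6 Convergence of the method

We first describe what an accepted test proves.

**Lemma 5** *Suppose that a reliable test accepts $(M,G)$, and let $G\le G'\le M-\sigma C$. Then the eigenvalues of $M^{-1}G'$ lie in $[\xi/4,\,9/4]$, and $\nu(G')=\nu(M)$.*

**Proof** Apply (6) to the segment $[-1,1-\xi/2]$. The spectrum of $M^{-1}D$ lies in $[-5/4,1-\xi/4]$, which means that
$$-\tfrac54D^{-1}\le M^{-1}\le(1-\xi/4)D^{-1}.$$
For $D'=M-G'$ we have $0<D'\le D$, so these inequalities remain true with $D'$ in place of $D$. This gives the bounds for $M^{-1}G'=I-M^{-1}D'$. It also shows that $M-sD'$ is nonsingular for $0\le s\le1$. Hence $M$ and $G'$ have the same inertia. □

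To measure the progress made after a rejection, put
$$\Omega=[-\Gamma,-\sigma/4]\cup[\sigma/4,\xi],\qquad \Phi(M)=\sum_{i=1}^N\mathfrak m\big(\Omega\cap[m_i,\infty)\big),$$
where $m_i$ are the eigenvalues of $C^{-1}M$. Only eigenvalues below $\xi$ contribute to $\Phi$, and each contributes at most
$$\mathfrak m(\Omega)\le\ln(16\Gamma/\sigma^2).\tag{8}$$

**Lemma 6** *Suppose that a reliable test rejects $(M,G)$ and returns $y$. Let $M'=M-yy^\top$. Then $\Phi(M')\ge\Phi(M)$, and*
$$\text{either}\quad\nu(M')=\nu(M)+1\quad\text{or}\quad\Phi(M')\ge\Phi(M)+\ln2 .$$

**Proof** We use the notation of Lemma 3. Since the segments $[m_i',m_i]$ do not overlap,
$$\Phi(M')-\Phi(M)=\mathfrak m(\Omega\cap J)\ge0 .$$
If $\beta>1$, the first alternative holds. Let $\beta<1$, and put $r=\max\{|\beta_-|,|\beta_+|\}$, which is positive because the pair was rejected. Applying (6) to $[-r,r]$, we get $\|D^{1/2}M^{-1}D^{1/2}\|\le2r$. Together with $D\ge\sigma I$ this yields
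$$|m_i|\ge\frac{\sigma}{2r},\qquad i=1,\dots,N.\tag{9}$$

Suppose first that $v=v_-$ was chosen. Then $r=-\beta>1$, and (4) gives $\mathfrak m(J_-)\ge\ln(1+r)$. By (9), $J_-\subset[-\Gamma,-\sigma/(2r)]$. The part of this segment outside $\Omega$ has measure at most $\max\{0,\ln(r/2)\}$. Therefore
$$\mathfrak m(\Omega\cap J_-)\ge\ln(1+r)-\max\{0,\ln(r/2)\}\ge\ln2 .$$

Suppose now that $v=v_+$ was chosen. Since $\beta<1$, we have $\beta_+\le1$, and the rule of choice gives $\beta_-\ge-1$. Thus $r\le1$. The pair was rejected, so $\beta\ge1-\xi/2$, and (4) gives $\mathfrak m(J_+)\ge\ln(2/\xi)$.

If $J_+\subset[\sigma/4,1]$, then
$$\mathfrak m(\Omega\cap J_+)\ge\ln(2/\xi)-\mathfrak m([\xi,1])=\ln2 .$$
Otherwise $0<m_i'<\sigma/4$ for some $i$, while $m_i\ge\sigma/2$ by (9). Then $J$ contains the segment $[\sigma/4,\sigma/2]$, which lies in $\Omega$ and has measure $\ln2$. □

Denote by $M_l$ the matrix obtained after all updates at levels not exceeding $l$. A level at which no update is made is called *regular*. Let $k_l$ be the number of eigenvalues of $C^{-1}G_l$ below $\xi$.

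**Theorem 7** *With probability at least $1-p$, all tests made by* PSM *are reliable. In this case the following assertions hold for $l=1,\dots,n$.*

(i) *The number of updates at levels not exceeding $l$ is at most $k_l\log_2(32\Gamma/\sigma^2)$.*

(ii) *We have $\nu(M_l)\le\nu(G_l)$. If $l$ is regular, then $\nu(M_l)=\nu(G_l)$, and the eigenvalues of $M_l^{-1}G_l$ lie in $[\xi/4,\,9/4]$.*

**Proof** There are at most $n$ passes, each with at most $n$ tests. Conditionally on the past, a test is unreliable with probability at most $3p_1=p/n^2$. This proves the first statement.

Since $M_l\ge G_l$, we have $\nu(M_l)\le\nu(G_l)$, and $M_l$ has at most $k_l$ eigenvalues below $\xi$. Hence at most $k_l$ of the updates leading to $M_l$ increase $\nu(M)$. By Lemma 6, no update decreases $\Phi$, and each of the remaining updates increases it by at least $\ln2$. By (8), their number is at most $k_l\log_2(16\Gamma/\sigma^2)$. This proves (i).

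Let $l$ be regular. Either $l$ lies above the last update, or $i<l\le i'$ at the end of step (2b) in some pass. In the first case the pair $(M_l,G_n)$ was accepted, and in the second case the pair $(M_l,G_{i'})$ was accepted. Lemma 5 with $G'=G_l$ gives (ii). □

The proof used only (7) and the inequalities $\sigma\le\xi\le1$. Thus Theorem 7 holds for any decreasing sequence of matrices satisfying (7) and for any such $\xi$.

## 7 Error and cost estimates

Put
$$\ell_0=\ln\frac{3K_0\Gamma b}{a\,\delta\,\omega\,\varepsilon},\qquad \ell=\ell_0+\ln\frac{N\varkappa}{p}.$$
We can now state the main result.

**Theorem 8** *Let conditions* (a)–(e) *hold. With probability at least $1-p$, the output $\mu_1,\dots,\mu_k$ of* PSM *satisfies*
$$e^{-\varepsilon}\mu_j<\max\{\lambda_j,a\}<e^{\varepsilon}\mu_j\quad\text{for } j\le k,\qquad \lambda_j>b\quad\text{for } j>k,\tag{10}$$
*and the number of multiplications is*
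$$O\big((K+1)\,(\delta\omega)^{-1/2}\,\ell_0^2\,\ell\big).\tag{11}$$
*In the same event the method stores $O(K\ell_0+(\delta\omega)^{-1/2}\ell)$ vectors. Apart from the multiplications and the tridiagonal problems, it performs $O(N(K+1)^2(\delta\omega)^{-1/2}\ell_0^3\ell)$ arithmetic operations.*

**Proof** Assume that all tests are reliable. Lemma 2 gives $k_n\le K$. Also $32\Gamma/\sigma^2\le QP^2\le(K_0Q)^5$. By Theorem 7, the total number $m$ of updates satisfies
$$m\le5K\log_2(K_0Q)\le5K_0^2Q<P.\tag{12}$$
Hence every group contains a regular level.

Let $n_r=\nu(M_{(r+1)P})$ be the number of outputs produced in the groups $0,\dots,r$, and let $l$ be a regular level of the group $r$. By Theorem 7,
$$\nu(G_l)=\nu(M_l)\le n_r\le\nu(G_{(r+1)P}).$$
Applying (3) at both ends, we obtain
$$\#\{j:\lambda_j\le t_r\}\le n_r\le\#\{j:\lambda_j<e^\varepsilon t_r\}.\tag{13}$$

Suppose that $\mu_j$ is produced in the group $r$, so that $\mu_j=t_r$. Then $j\le n_r$, and (13) gives $\lambda_j<e^\varepsilon\mu_j$. If $r\ge1$, then $j>n_{r-1}$, and (13) gives $\lambda_j>t_{r-1}\ge e^{-\varepsilon}\mu_j$. If $r=0$, then $\mu_j=a$. Finally, $k=n_{r_*}$ and $t_{r_*}=b$, so $\lambda_j>b$ for $j>k$. This proves (10).

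Since $r_*+1\le2b/(a\varepsilon)$, the logarithms of $Q$, $n$, and $1/\sigma$ are $O(\ell_0)$. Therefore $m=O(K\ell_0)$ by (12), and $q=O((\delta\omega)^{-1/2}\ell)$ by (5). There are at most $m+1$ passes, each with at most $1+\lceil\log_2n\rceil$ tests. The cost of one test was found in Section 5, and the estimates follow. □

Thus every eigenvalue in $[a,b]$ is approximated as many times as its multiplicity requires and receives its correct minimax number. Outputs close to the ends of the segment may also represent eigenvalues of the continued problem below $a$ or in $(b,e^\varepsilon b)$. The bound (11) contains no modulus of continuity and no distance between eigenvalues.

**Corollary 9** *Let* (a)–(e) *hold and $a\le\lambda_1\le\lambda_s\le b$. Take $K_0=N$ and stop* PSM *as soon as $\mu_s$ is produced. With probability at least $1-p$, we have $|\ln(\mu_j/\lambda_j)|<\varepsilon$ for $j\le s$, and* (11) *holds with $K$ replaced by the number of $\lambda_j$ below $e^\varepsilon\lambda_s/(1-\omega)$.*

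**Proof** The accuracy follows from (10). At the last level $l$ reached, Lemma 2 gives $k_l\le K(\mu_s)\le\#\{j:\lambda_j<\mu_s/(1-\omega)\}$. Every pass made so far ended with an update, and Theorem 7(i) bounds their number. □

The next corollary requires no preconditioner. The condition number of $A(\mu)$ enters only through $\ell$.

**Corollary 10** *Let* (a)–(e) *hold with $C$ a multiple of the identity, and let all $\lambda_j$ lie in $[a,b]$. Run* PSM *with $K_0=N$, $\omega=1/2$, and with $\xi$ replaced by $1$. With probability at least $1-p$, it finds all $N$ eigenvalues with $|\ln(\mu_j/\lambda_j)|<\varepsilon$, using $O(N\ell^3)$ multiplications, $O(N^3\ell^4)$ arithmetic operations, and $O(N\ell^2)$ tridiagonal problems of order $O(\ell)$.*

**Proof** Repeat the proof of Theorem 8 with the trivial bound $k_n\le N$ and with $q=O(\ell)$. □

Up to logarithmic factors, this is the number of multiplications needed to read off the matrix $T(\mu)$ at a single point.

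We turn to eigenvectors. By Theorem 7(ii), the stored matrices $M_l$ are good preconditioners for the indefinite matrices $G_l$ at all regular levels. This makes inverse iteration inexpensive.

**Theorem 11** *Let* (a)–(e) *hold, and let $T(\eta)-T(\mu)\le L\ln(\mu/\eta)\,C$ for $a\le\eta\le\mu\le b$. Suppose that all tests of* PSM *were reliable. Let $j$ and $d\ge1$ be given such that $\lambda_j\in[a,b]$ has multiplicity at least $d$. Then $O(d\,(\delta\omega)^{-1/2}\ell)$ further multiplications give, with probability at least $1-p$, a subspace of dimension $d$ whose vectors $x$ satisfy*
$$\|T(\lambda_j)x\|_{C^{-1}}\le\frac{4(L+1)\varepsilon}{\vartheta}\,\|x\|_C,\qquad \vartheta=\frac{p^{3/2}}{3d^2\sqrt{N\varkappa}},$$
*where $\|x\|_F^2=(Fx,x)$.*

**Proof** Take a regular level $l$ in the group in which $\mu_j$ was produced. Write $M=M_l$, $G=G_l$, $D=M-G$. By (10) and the inequality $\tau\le\varepsilon$,
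$$\|G-T(\lambda_j)\|\le\zeta,\qquad \zeta=(L+1)\varepsilon .$$

The matrix $GM^{-1}$ is similar, by means of $D^{1/2}$, to a symmetric matrix with spectrum in $[\xi/4,9/4]$. Let $f(t)=1-t\psi(t)$ be the Chebyshev polynomial of degree $q'$ for this segment, normalized by $f(0)=1$. Then
$$\|f(GM^{-1})\|\le2\sqrt{2\Gamma/\sigma}\;e^{-2q'\sqrt\xi/3}\le\vartheta/2$$
for a suitable $q'=O(\xi^{-1/2}\ell)$. For any $h$, the vector $x(h)=M^{-1}\psi(GM^{-1})h$ costs $O(q')$ multiplications and satisfies $\|h-Gx(h)\|\le\vartheta\|h\|/2$. We compute $x(h)$ for the columns $h$ of $SX$, where $X$ is a standard Gaussian $N\times d$ matrix.

Let $Z$ have $d$ orthonormal columns in the kernel of $T(\lambda_j)$. Then $Z^\top SX=(Z^\top S^2Z)^{1/2}X_0$, where $X_0$ is a standard Gaussian matrix of order $d$. The distance from a column of $X_0$ to the span of the other columns is distributed as the modulus of a standard normal variable. So with probability at least $1-p/2$ all these distances exceed $p/(2d)$, and then $\|X_0c\|\ge p\|c\|/(2d^{3/2})$ for all $c$. Also $\|X\|^2\le2Nd/p$ with probability at least $1-p/2$.

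In the intersection of these events, $SX$ has rank $d$, and $\|Z^\top h\|\ge\vartheta\|h\|$ for all $h$ in its range. For such $h$ and $x=x(h)$ we obtain
$$\tfrac12\vartheta\|h\|\le\|Z^\top Gx\|=\|Z^\top(G-T(\lambda_j))x\|\le\zeta\|x\|.$$
Hence these vectors $x$ form a subspace of dimension $d$, and
$$\|T(\lambda_j)x\|\le\|Gx\|+\zeta\|x\|\le\tfrac32\|h\|+\zeta\|x\|\le4\zeta\|x\|/\vartheta .\qquad\square$$

Any prescribed residual is therefore reached by decreasing $\varepsilon$, and the constant $L$ affects the cost only through its logarithm.

## 8 Lower bound

Let $X$ be a standard Gaussian matrix of order $N$, and let $W=X^\top X/N$. We use the following result of Braverman, Hazan, Simchowitz, and Woodworth [5]. There are absolute constants $c_1,c_2>0$ such that, for all large $N$, any randomized adaptive algorithm making at most $N/2$ products with $W$ estimates $\lambda_{\min}(W)$ with an error of at least $c_1N^{-2}$ with probability at least $c_2$.

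**Theorem 12** *There are absolute constants $c,p_0>0$ and $K_*$ with the following property. For every integer $\bar K\ge K_*$ and every $\delta\in(0,1/6]$ there is a family of linear problems satisfying* (a)–(e) *with*
$$\omega=\tfrac12,\quad K\le\bar K,\quad N\le\bar K\delta^{-1/2},\quad \Gamma=\varkappa=1,\quad b=4a,\quad\lambda_1\in[a,b].$$
*Suppose that an algorithm, on each of these problems and with probability at least $1-p_0$, finds $\lambda_1$ with relative error at most $c\bar K^{-2}$ within $n_*$ multiplications. Then $n_*\ge c\bar K\delta^{-1/2}$.*

**Proof** Put $p_0=c_2/5$, $d=\lfloor p_0\bar K/7\rfloor$, $N=\lfloor d/\sqrt{6\delta}\rfloor$, and $s=d^2/N^2$. We take $K_*$ so large that $d\ge2$. Then $N\ge d$ and $6\delta\le s\le1$. Consider
$$A=W+sI,\qquad B=I,\qquad C=6I,\qquad [a,b]=[s/2,\,2s].$$
This problem has the listed properties if three events occur: $\|W\|\le5$; $\lambda_{\min}(W)\le s$; and $W$ has at most $\bar K$ eigenvalues below $3s$. These realizations form our family.

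As $N\to\infty$, $\|W\|$ tends to $4$ in probability, and $N^2\lambda_{\min}(W)$ has a limit distribution [7]. So the first two events each have probability at least $1-p_0$ when $K_*$ is large.

For the third event, let $X_1$ consist of the first $N-d$ columns of $X$. By interlacing, the number of eigenvalues of $W$ below $3s$ is at most $d+3sN\operatorname{tr}(X_1^\top X_1)^{-1}$. The expectation of this trace is $(N-d)/(d-1)$, see [8]. Hence the expected number is at most $d+3d^2/(d-1)\le7d$. By Markov's inequality, the third event also has probability at least $1-p_0$.

If $n_*\le N/2$, we stop the algorithm after $n_*$ multiplications. With probability at least $1-4p_0>1-c_2$, it then estimates $\lambda_{\min}(W)=\lambda_1-s$ with an error of at most $2sc\bar K^{-2}\le2cN^{-2}$. For $2c<c_1$ this contradicts the result of [5]. Hence $n_*>N/2$, and $N/2\ge c\bar K\delta^{-1/2}$ for sufficiently small $c$. □

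For these problems, with $K_0=\bar K$, $p=p_0$, and $\varepsilon$ of order $\bar K^{-2}$, we have $\ell=O(\ln(\bar K/\delta))$. Thus for $\omega=1/2$ the bound (11) can be improved, as a worst-case bound, only in its logarithmic factors.

## 9 Model problems

Consider the loaded string of [17],
$$-u''=\lambda u\quad\text{in }(0,1),\qquad u(0)=0,\qquad -u'(1)=\varphi(\lambda)u(1).$$
We allow $\varphi$ to be any continuous, nonnegative, nonincreasing function on $[a,b]$. The rational function used in [17] has these properties to the right of its pole.

Linear finite elements with step $h$ give a constant mass matrix $B$ and a nonincreasing matrix $A(\mu)$. As shown in [17], $A_0\le A(\mu)\le(1+\varphi(\mu))A_0$, where $A_0$ is the stiffness matrix without the load. The minimax principle gives $\gamma_j(\mu)\ge\pi^2(j-1/2)^2$. For $C=(1+\varphi(a))A_0$ and $\omega=1/2$ we may therefore take
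$$\delta=\frac1{1+\varphi(a)},\qquad \Gamma=\max\{1,b\},\qquad K_0=\Big\lceil\frac{\sqrt{2b}}\pi+\frac12\Big\rceil,\qquad \varkappa=O(h^{-2}).$$
Then $\ell_0$ does not depend on $h$. With probability at least $1-p$, all discrete eigenvalues in $[a,b]$ are found with
$$O\Big((1+\sqrt b)\,\sqrt{1+\varphi(a)}\;\ell_0^2\,\big(\ell_0+\ln\tfrac1{hp}\big)\Big)$$
multiplications.

The dependence on the parameter may also have full rank. Consider the Dirichlet problem
$$-\operatorname{div}\big(\alpha(x,\lambda)\nabla u\big)=\lambda\varrho(x,\lambda)u$$
in a bounded polyhedral domain in $\mathbb R^d$. Let the coefficients be continuous and bounded between positive constants, with $\alpha$ nonincreasing and $\varrho$ nondecreasing in $\lambda$. Use conforming elements on a quasi-uniform mesh, with a suitably scaled preconditioner that is spectrally equivalent to the discrete Laplacian uniformly in $h$.

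Conditions (a)–(e) hold with $\delta$ and $\Gamma$ independent of $h$. Comparison with the Laplacian and Weyl's law give $K=O(b^{d/2})$. If $K_0$ is chosen according to this bound, then the estimate for the number of updates is grid-independent, and the mesh enters (11) only through one factor of order $\ln(1/h)$.

## 10 Conclusion

When the Rayleigh quotient and the matrix $A(\mu)-\mu B(\mu)$ are nonincreasing, the eigenvalues of a continuous nonlinear problem in a segment can be computed with the same worst-case number of multiplications as those of a linear problem, up to logarithmic factors. Monotonicity allows the information gathered at one value of the parameter to be used at all larger values, so smoothness is not needed.

The result is a complexity theorem for a randomized method in exact arithmetic. The constants were not optimized, and the method has not been tested numerically. We have not determined whether condition (d) can be dropped or how many of the logarithmic factors are necessary.
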